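# The price of stable plans in multi-level economic lot-sizing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much of a near-optimal production plan must change when the data of one period are revised. The model is uncapacitated lot-sizing in an assembly system with time-invariant setup costs and nonnegative echelon holding costs. For every fixed product structure of depth $D$, we show that $\Theta(\varepsilon^{-D})$ changed orders per revision are necessary and sufficient to stay within a factor $1+\varepsilon$ of the optimum. For $N$ items, a deterministic rule achieves $O(N^7(1+36/(\varepsilon D))^D)$, whatever the horizon and the numerical data. The lower bound holds even if all costs are stationary and only demands are revised. The rule keeps some information between revisions, and for deterministic rules this is unavoidable. For a fixed structure and a fixed worst-case ratio greater than one, the best deterministic heuristic that sees only the current data changes $\Theta(\log^* n)$ orders on a horizon of $n$ periods.

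*Keywords.* Economic lot-sizing, assembly systems, sensitivity analysis, nervousness.

## 1. Introduction

The lot-sizing model of Wagner and Whitin [20] and its extensions to serial and assembly systems (Love [15], Crowston and Wagner [6]) are basic models of material requirements planning. Their data are forecasts, and revising one forecast may move setups throughout an optimal plan. This behavior is known as *nervousness*.

For a single item, Van Hoesel and Wagelmans [19] computed how far each parameter can move before a given plan ceases to be optimal. They motivated the question by observing that heuristics owe part of their popularity to the greater stability of their plans. This observation raises a question that sensitivity ranges do not answer: how much stability can be bought with a given loss in cost? The question matters most in multi-level systems, where a change at one level is passed on to the others.

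Earlier work on nervousness adds change costs to the objective (Carlson, Jucker and Kropp [5], Kazan, Nagi and Rump [11]), compares remedies for multi-level systems by simulation (Blackburn, Kropp and Millen [4]), or analyzes particular stochastic control rules (De Kok and Inderfurth [9]). The worst-case analyses of heuristics in [1, 3, 18] concern cost only. Approximation with a bounded number of changes has been studied for other problems, for instance by Sanders, Sivadasan and Skutella [16] and by De Berg, Sadhukhan and Spieksma [8], whose notion of a stable approximation scheme is essentially the one used here. Kumabe and Yoshida [12] obtain polylogarithmic average sensitivity for a class of dynamic programs by randomization. We know of no earlier worst-case trade-off between cost and nervousness for multi-level lot-sizing.

We determine this trade-off for uncapacitated assembly systems with time-invariant setup costs and nonnegative echelon holding costs. Suppose that the plan must always cost at most $1+\varepsilon$ times the optimum. For a fixed product structure of depth $D$, the number of orders that must be changed per revision is $\Theta(\varepsilon^{-D})$ in the worst case. Thus nervousness can be made independent of the horizon and of all cost ratios, but each level multiplies it by a factor of order $1/\varepsilon$. The growth with $D$ stops near $D=1/\varepsilon$: for every structure with $N$ items, $N^7 2^{O(1/\varepsilon)}$ changes suffice.

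A heuristic in the usual sense computes its plan from the current data alone. We show that no deterministic heuristic of this kind has both a bounded worst-case ratio and bounded nervousness, even for one item with stationary costs. For a fixed structure and ratio, the exact order of growth with the horizon $n$ is the iterated logarithm $\log^* n$.

Section 2 defines the problem and Section 3 collects some lemmas. The upper and lower bounds are derived in Section 4 and summarized in Section 5.

## 2. The multi-level lot-sizing problem

### 2.1. Definition and formulations

There are $n$ periods and $N$ items. Item 1 is the end item and has demand $d_t\ge0$ in period $t$. Each other item $i$ is a component of exactly one item $\pi(i)$, and these relations form a tree rooted at 1. Units are chosen so that one unit of $\pi(i)$ requires one unit of $i$.

We call $i$ *upstream* of $r$ if $r$ lies on the path from $i$ to 1; this includes $i=r$. The *depth* $D$ is the largest number of items on such a path. The system is *serial* if $N=D$.

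Item $i$ has setup cost $f_i\ge0$, with $f_1>0$, and echelon holding costs $h_{it}\ge0$. A *plan* consists of production quantities $x_{it}\ge0$. With echelon stocks $s_{it}=\sum_{u\le t}(x_{iu}-d_u)$, the problem is

$$
\begin{array}{ll}
\min & \sum_i f_i\,|\{t: x_{it}>0\}|+\sum_{i,t}h_{it}s_{it},\\[2pt]
\text{s.t.} & s_{1t}\ge0,\qquad s_{it}\ge s_{\pi(i)t}\ \ (i\ne1),\qquad s_{in}=0 .
\end{array}
$$

Its optimal value is denoted by OPT. Let $t_0$ be the first period with positive demand. If there is none, we put $t_0=1$; the only feasible plan then has cost zero.

A *schedule* on an interval $I$ of periods is a family of sets $Y_i\subseteq I$ that contain the first period of $I$ and are *nested*, meaning that $Y_i\subseteq Y_{\pi(i)}$ for $i\neq1$. The set $Y_i$ divides $I$ into intervals called *lots*. Producing the demand of each lot in its first period gives a feasible plan on $I$. If $y(t)$ is the first period of the lot containing $t$, define

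$$
C_i(Y_i,I)=f_i(|Y_i|-1)+\sum_{t\in I}d_t\sum_{u=y(t)}^{t-1}h_{iu}.
$$

The initial setup is not charged here. Let $V(I)$ be the minimum of $\sum_iC_i(Y_i,I)$ over all schedules on $I$.

The optimality of nested schedules is classical [6, 15]. We need it in the following form.

**Lemma 2.1.** *Suppose that some demand is positive, and let $x$ be a feasible plan without production before $t_0$. There is a schedule on $[t_0,n]$ with $Y_1=\{t:x_{1t}>0\}$ such that $\sum_i(f_i+C_i(Y_i,[t_0,n]))$ is at most the cost of $x$.*

**Proof.** Working upstream, obtain $Y_i$ by moving each production period of $i$ forward to the first element of $Y_{\pi(i)}$ at or after it. If there is no such element, the period is dropped. The resulting sets are nested and contain $t_0$, and no item gains setups.

Let $u$ be the first element of $Y_i\cup\{n+1\}$ after $t\geq t_0$. It suffices to show that $x$ produces at least $d_1+\dots+d_{u-1}$ units of $i$ by period $t$. This is clear for $i=1$. For $i\neq1$, let $v$ be the last element of $Y_{\pi(i)}$ before $u$. By the choice of $u$, item $i$ is not produced in $(t,v]$. Its cumulative production at $t$ is therefore at least that at $v$, which is at least the cumulative production of $\pi(i)$ at $v$. The claim follows by induction. $\square$

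Production before $t_0$ can be postponed to $t_0$ without loss. Hence, if some demand is positive,

$$
\mathrm{OPT}=\sum_i f_i+V([t_0,n])\ \ge\ V([1,n]). \tag{1}
$$

### 2.2. Revisions and nervousness

The product structure, the setup costs and $n$ are given. A *revision* replaces the data $d_t,h_{1t},\dots,h_{Nt}$ of one period $t$ by arbitrary nonnegative numbers.

A *rule* deterministically supplies a feasible plan for the initial data and after each revision, without knowledge of later revisions. It has *ratio* $\rho$ if its plan always costs at most $\rho\,\mathrm{OPT}$. Its *nervousness* is the largest number of quantities $x_{it}$ that it ever changes in response to one revision. A rule is *memoryless* if its plan depends only on the current data.

For a given product structure, let $\nu(\varepsilon)$ be the least number such that, for all horizons and setup costs, some rule has ratio $1+\varepsilon$ and nervousness at most $\nu(\varepsilon)$. We assume $0<\varepsilon\le1$.

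## 3. Preliminary results for the stability analysis

The value $V(I)$ depends only on the data of the periods in $I$, and it is zero if $I$ is a single period. To *restrict* a schedule to a subinterval $J$, intersect its sets with $J$ and add the first period of $J$.

**Lemma 3.1.** *If $J_1,\dots,J_k$ are disjoint subintervals of $I$, then $\sum_l V(J_l)\le V(I)$.*

**Proof.** Restrict an optimal schedule on $I$ to each $J_l$. No charged setup is added and no demand is held longer. $\square$

A set $A\subseteq\{2,\dots,n\}$ of *cuts* divides the horizon into *cells*, a new cell starting at each cut. For $\lambda>0$, call an interval $I$ *light* if $V(I)<\lambda$, and *heavy* otherwise. We call $A$ a *$\lambda$-cut set* if all its cells are light and $|A|\le 3V([1,n])/\lambda$. In the next two proofs, cuts outside $\{2,\dots,n\}$ are ignored.

**Lemma 3.2.** *A $\lambda$-cut set can be maintained with at most four insertions and deletions per revision.*

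**Proof.** We keep every cell light and the union of every two adjacent cells heavy. Initially this is achieved by merging cells, starting from single periods. There are at least $|A|/2$ disjoint pairs of adjacent cells, so Lemma 3.1 gives the bound on $|A|$.

After a revision in period $t$, insert the cuts $t$ and $t+1$. All cells are now light. Examine in turn these two cuts and the two cuts that bounded the old cell of $t$. Delete a cut if the cells it currently separates have a light union. Every other cut separates two cells that are unaffected by the revision and have a heavy union. Deletions only enlarge cells, so the invariant is restored. $\square$

For a memoryless version we use a theorem of Schneider and Wattenhofer [17]. It gives a deterministic distributed algorithm that finds a maximal independent set in $O(\log^*n)$ rounds in graphs of bounded independence. In particular, in unit interval graphs on the vertex set $\{1,\dots,n\}$, one can select a maximal independent set so that the membership of each vertex depends only on its labelled neighborhood of radius $\kappa=O(\log^*n)$.

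**Lemma 3.3.** *There is a $\lambda$-cut set that depends only on the current data and changes in $O(\log^*n)$ elements per revision.*

**Proof.** Consider the inclusion-minimal heavy intervals. None contains another, so their intersection graph is a unit interval graph. Label each interval by its first period, add isolated vertices for the unused labels, and select a maximal independent set as above.

For each selected interval $[a,b]$, cut at $a$, $b$ and $b+1$. The cells $[a,b-1]$ and $\{b\}$ are light by minimality. The other cells are light by maximality of the independent set. By Lemma 3.1, at most $V([1,n])/\lambda$ intervals are selected.

A revision in period $t$ can create or destroy only minimal heavy intervals that contain $t$. The intervals containing $t$ form a clique, both in the old graph and in the new one. An interval therefore keeps its status unless it is within distance $\kappa+1$ of this clique in one of the two graphs. In a unit interval graph, such a neighborhood contains only $O(\kappa)$ independent vertices. $\square$

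The last lemma serves to construct instances with stationary costs. Fix integers $M\ge2$ and $U\geq1$, and put

$$\tau_j=M^U-M^{U-j}+1,\qquad j=0,\dots,U.$$

The *position* of a period $t\le M^U$ is the least $j$ with $\tau_j\ge t$. For an integer $\varphi$, a *demand of type $\varphi$ at position $b$* is a demand of $M^{\varphi-U-1/2}$ units in period $\tau_b$.

**Lemma 3.4.** *Let the holding cost be $M^{-\gamma}$ in every period, with $\gamma$ an integer. Consider a demand of type $\varphi$ at position $b$, and let $a<b$.*

(a) *If $a\ge\varphi-\gamma$, holding the demand from $\tau_a$ costs at most $M^{-1/2}$.*

(b) *If $a<\varphi-\gamma$, holding it from $\tau_a$ or earlier costs at least $M^{1/2}/2$.*

**Proof.** Both parts follow from $M^{U-a}/2\le\tau_b-\tau_a\le M^{U-a}$. $\square$

## 4. Stability analysis

### 4.1. A rule with bounded nervousness

For one item it is enough to cut the horizon into light cells and to solve each cell separately. With several items this fails, because a cell that justifies a setup of an expensive component may contain arbitrarily many setups of the end item.

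We therefore also cut the product structure, using the shifting idea of Baker [2] and Hochbaum and Maass [10]. The best shift depends on the data, and replacing one global shift by another could alter the entire plan. The main task is to choose the shifts locally.

**Partitions of the horizon.** Let $g_i$ be the sum of the setup costs on the path from $i$ to 1, and put $g_{\pi(1)}=0$. Number the items so that $g_1\le\dots\le g_N$ and $\pi(i)<i$. For $m=1,\dots,N$, define

$$
F_m=f_1+\dots+f_m\le Ng_m,\qquad \lambda_m=6NF_m/\varepsilon .
$$

Let $A_m$ be a $\lambda_m$-cut set, and let $\Pi_m$ be the partition of the horizon by the cuts $A_m\cup\dots\cup A_N\cup\{t_0\}$. Then $\Pi_m$ refines $\Pi_{m+1}$, and its cells have value $V<\lambda_m$. By (1),

$$
\sum_mF_m|A_m|\le\tfrac{\varepsilon}{2}\,\mathrm{OPT}. \tag{2}
$$

The plan constructed below is a function of the current data and the sets $A_m$.

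**Blocks.** Define *heights* by $P_{\pi(1)}=-1$, $P_1=2$, and

$$
P_i=P_{\pi(i)}+\mu_i,\qquad \mu_i=\min\Big\{9,\ \frac{\varepsilon f_i}{2g_{\pi(i)}}\Big\}\qquad(i\ne1).
$$

A *block* is a pair $c=(j,r)$ of an integer and an item with $P_{\pi(r)}<j\le P_r$. There are at most $9N$ blocks. For each item $i$ and each integer $j$ with $0\le j\le P_i$, there is exactly one block $(j,r)$ with $i$ upstream of $r$.

For $c=(j,r)$ with $j\ge1$, let $c^-$ be the block $(j-1,r')$ with $r$ upstream of $r'$. Joining each such $c$ to $c^-$ makes the blocks into a tree with root $(0,1)$.

For any block $c=(j,r)$, let $m(c)$ be the largest item $i$ upstream of $r$ with $P_i<j+3$. If there is none, put $m(c)=1$.

**Bands.** Define a graph $H$ whose vertices are the pairs $(c,I)$ with $c$ a block and $I\in\Pi_{m(c)}$. Join $v=(c,I)$ to $v'=(c^-,I')$ whenever $I$ and $I'$ intersect. The *interval* of this edge $e$ is $J_e=I\cap I'$. A vertex of block $(j,r)$ is called even or odd according to the parity of $j$. Every edge has one even and one odd end.

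Each vertex $v$ of a block $(j,r)$ will receive a *threshold* $z_v\in(j+1,j+2]$. The *band* of the edge $e$ above, with $c=(j,r)$, is

$$
S_e=\{i \text{ upstream of } r:\ z_{v'}\le P_i<z_v\}.
$$

An item $i\in S_e$ is a *bottom* of the band if $i=1$ or $\pi(i)\notin S_e$. A band is a disjoint union of subtrees of the product structure, each with one bottom.

**Lemma 4.1.** *Fix the thresholds, an item $i$ and a period $t$. There is exactly one edge $e$ with $i\in S_e$ and $t\in J_e$. If $t\ge t_0$, the first period of $J_e$ belongs to $A_i\cup\dots\cup A_N\cup\{t_0\}$.*

**Proof.** For $j=0,\dots,\lfloor P_i\rfloor$, take the block $(j,r)$ with $i$ upstream of $r$, and let $v_j$ be its vertex whose cell contains $t$. Any edge with the required properties has the form $v_{j-1}v_j$. The thresholds $z_{v_j}$ increase with $j$. The first is at most $2\le P_i$ and the last exceeds $P_i$, so exactly one edge qualifies.

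Let $c=(j,r)$ and $c^-$ be the blocks of its ends. Since $P_i<j+2$, both $m(c)$ and $m(c^-)$ are at least $i$. This gives the second statement. $\square$

The *band problem* of $e$ is

$$
B_e=\min\ \sum_{i\in S_e}C_i(Y_i,J_e)+\sum_{i\text{ bottom of }S_e}g_{\pi(i)}(|Y_i|-1).
$$

The minimum is over sets $Y_i\subseteq J_e$, $i\in S_e$, that contain the first period of $J_e$ and are nested within the band. The second sum pays for setting up the whole path from $\pi(i)$ to the end item whenever a bottom $i$ has a non-initial setup. Among optimal solutions we take the lexicographically first.

The value $B_e$ depends only on the two thresholds at the ends of $e$. We choose the thresholds by conditional expectations, in two rounds.

1. Each even vertex chooses its threshold to minimize the expected sum of $B_e$ over its incident edges, treating the thresholds of its neighbors as uniformly distributed on their ranges.
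2. Each odd vertex chooses its threshold to minimize the sum of $B_e$ over its incident edges, given the choices of the first round.

The functions being minimized are step functions. It suffices to consider the heights in $(j+1,j+2]$ and the point $j+2$, and we take the smallest minimizer among these.

**Lemma 4.2.** *The chosen thresholds satisfy $\sum_eB_e\le(1+\varepsilon/2)\,V([t_0,n])$.*

**Proof.** Let $Y^*$ be an optimal schedule on $[t_0,n]$, and first let all thresholds be independent and uniform. Edges whose intervals precede $t_0$ have $B_e=0$. For every other edge use the restriction of $Y^*$. By Lemma 4.1 and the argument of Lemma 3.1, the terms $C_i$ add up to at most $V([t_0,n])$.

A setup $t\in Y_i^*\setminus\{t_0\}$, $i\neq1$, incurs the additional charge $g_{\pi(i)}$ only if $i$ is a bottom of its band at $t$. In that case one of the thresholds $z_{v_j}$ in the proof of Lemma 4.1 lies in $(P_{\pi(i)},P_i]$. These thresholds are uniform on disjoint unit intervals, so this has probability at most $\mu_i$. The expected charge is at most $\mu_ig_{\pi(i)}\le\varepsilon f_i/2$. Hence the inequality holds in expectation.

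Each edge has exactly one even end, so the first round does not increase the expectation of $\sum_eB_e$. Each edge has exactly one odd end, so neither does the second. $\square$

**The plan.** We set up item $i$

- in the periods of $A_i\cup\dots\cup A_N\cup\{1,t_0\}$, and
- in every period in which some band solution has a non-initial setup of an item upstream of $i$.

These sets form a schedule on $[1,n]$, and the rule supplies the corresponding plan.

**Lemma 4.3.** *The plan costs at most $(1+\varepsilon)\,\mathrm{OPT}$.*

**Proof.** We may assume that some demand is positive. The lots before $t_0$ are empty and cost nothing. The remaining setups of the first kind cost at most $F_N+\sum_mF_m|A_m|$. The setups of the second kind are paid for in $\sum_eB_e$.

By Lemma 4.1, from $t_0$ on the schedule contains all setups of the band solutions, including the initial ones. Its holding costs are therefore also covered by $\sum_eB_e$. The claim follows from (1), (2) and Lemma 4.2. $\square$

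Now consider a revision in period $t$ that changes each $A_m$ in at most $w$ elements, where $w\ge1$. Call a cell of the old or the new partition $\Pi_m$ *dirty* if it contains $t$ or does not belong to both partitions. Each $\Pi_m$ has $O(Nw)$ dirty cells. Call a vertex dirty if its cell is dirty, and *clean* otherwise. The old and the new graph have $O(N^2w)$ dirty vertices.

**Lemma 4.4.** *Let $e$ be an edge of either graph. Suppose that all vertices of that graph within distance two of an end of $e$ are clean. Then $e$ also belongs to the other graph, with the same band and the same band solution.*

**Proof.** The neighbors of a vertex in any one adjacent block cover its cell. Thus a clean vertex with only clean neighbors has the same incident edges in both graphs, and the data in their intervals are unchanged. If the vertex is even, it chooses the same threshold. Consequently, an odd vertex chooses the same threshold if all vertices within distance two of it are clean. Both ends of $e$ therefore keep their thresholds, and the band problem is unchanged. $\square$

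The degrees in $H$ can be large, so we still have to count the setups near a dirty vertex. Put

$$R=\Big(1+\frac{36}{\varepsilon D}\Big)^{D-1}.$$

**Lemma 4.5.** *Consider the edges with both ends within distance three of a given vertex. Their band solutions have non-initial setups in at most $6N^3R/\varepsilon$ periods altogether.*

**Proof.** Let the vertex be $(c,I)$ with $c=(j,r)$. Let $(j_0,r_0)$ be the block with $j_0=\max\{j-3,0\}$ and $r$ upstream of $r_0$. Every block $c'=(j',r')$ within distance three of $c$ has $j'\le j+3$ and $r'$ upstream of $r_0$. Let $m$ be the largest value of $m(c')$ among these blocks. We claim that

$$
g_m\le R\,g_{r_0}. \tag{3}
$$

This is clear if $m=1$. Otherwise $D\ge2$, the item $m$ is upstream of $r_0$, and $P_m<j+6\le P_{r_0}+9$. The path from $m$ to $r_0$ has at most $D-1$ items other than $r_0$, and their values $\mu_i$ add up to less than 9. None of these values equals 9, so each of these items satisfies $g_i/g_{\pi(i)}=1+2\mu_i/\varepsilon$. By the inequality of the arithmetic and geometric means,

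$$
\frac{g_m}{g_{r_0}}\le\Big(1+\frac{18}{\varepsilon(D-1)}\Big)^{D-1}\le R.
$$

All partitions belonging to these blocks refine $\Pi_m$, and adjacent vertices have intersecting cells. Hence the intervals of all edges under consideration lie in the cell $I^*$ of $\Pi_m$ that contains $I$.

Take one such edge $e$. Its band problem separates over the subtrees of the band. The subproblem of the subtree with bottom $i$ has value at most $V(J_e)$. Indeed, an optimal schedule on $J_e$ gives a solution of the subproblem, and the setups of this schedule on the path from $\pi(i)$ to 1 cover the additional charge.

Each non-initial setup period of this subtree costs at least $g_i\ge g_{r_0}$. There are therefore at most $V(J_e)/g_{r_0}$ such periods. For fixed $i$, the intervals $J_e$ are disjoint by Lemma 4.1. By Lemma 3.1 and (3), the total number of periods is at most

$$
\frac{N\,V(I^*)}{g_{r_0}}\le\frac{N\lambda_m}{g_{r_0}}\le\frac{6N^3g_m}{\varepsilon g_{r_0}}\le\frac{6N^3R}{\varepsilon}.\qquad\square
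$$

By Lemma 4.4, a period whose setups change is a changed cut, the old or new $t_0$, or one of the periods counted in Lemma 4.5 for a dirty vertex of either graph. There are $O(N^5wR/\varepsilon)$ such periods.

If $k$ setups of an item are added or cancelled, at most $2k+1$ of its quantities change. These occur in the $k$ periods themselves, at the last common setup before each of them, and in the lot containing $t$. Summing over the items and using $1/\varepsilon\le N(1+36/(\varepsilon D))$, we find that the revision changes

$$
O\Big(w\,N^7\Big(1+\frac{36}{\varepsilon D}\Big)^D\Big) \tag{4}
$$

quantities. Lemma 3.2 allows us to take $w=4$, which proves the upper bound.

**Theorem 4.6.** *For every assembly system as defined in Subsection 2.1, there is a rule with ratio $1+\varepsilon$ and nervousness $O(N^7(1+36/(\varepsilon D))^D)$. The implied constant is absolute.*

Each revision requires the solution of polynomially many lot-sizing problems. The rule thus runs in polynomial time for serial systems [15]. It also does so for any fixed product structure, by dynamic programming over the most recent setup periods of the items.

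### 4.2. Lower bounds

Assume $\varepsilon\le1/480$ and put

$$L=\min\{D,\lfloor1/(480\varepsilon)\rfloor\}.$$

Let $q$ be the largest odd integer not exceeding $1/(96\varepsilon L)$. Then $q\ge5$ and $q\ge1/(160\varepsilon L)$.

Choose a path of $L$ items starting at the end item, and call them stages $1,\dots,L$. All other items receive zero costs and can be ignored. We construct two instances that differ in two demands, and show that all their near-optimal plans are far apart.

*Case 1: holding costs in $\{0,1\}$.*

Let $n=q^L$, and number the periods $0,\dots,n-1$. Put $a_\ell=q^{\ell-1}$ and $f_\ell=2a_\ell$. Let $h_{\ell t}=1$ if $a_\ell$ divides $t+1$, and $h_{\ell t}=0$ otherwise. All demands equal 1, except for a demand of $4Ln+1$ in one *special* period. This period is $a_L$ in the first instance and $n-a_L$ in the second. It divides the horizon into a *short part* of length $a_L$ and a *long part* of length $(q-1)a_L$.

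For a lot $[u,v)$ of stage $\ell$, put $k=\lfloor v/a_\ell\rfloor-\lfloor u/a_\ell\rfloor$ and $b=v\bmod a_\ell$. With unit demands its cost, including the setup, is

$$
2a_\ell+kb+\tfrac12a_\ell k(k-1)=\tfrac32a_\ell k+\Big[\tfrac12a_\ell(k-2)^2+kb\Big]. \tag{5}
$$

We call the term in brackets the *excess* of the lot. The terms $\frac32a_\ell k$ add up to $3n/2$ at each stage.

In the first instance, set up stage $\ell$ at 0 and at the odd multiples of $a_\ell$. In the second, set it up at the even multiples. Since $q$ is odd, both schedules are nested and set up every stage in the special period. In both instances, therefore,

$$
\mathrm{OPT}\le\tfrac32Ln+\tfrac12\sum_\ell a_\ell\le2Ln .
$$

Take any plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ and pass to the schedule of Lemma 2.1. Every stage is set up in the special period, since otherwise the cost would exceed $4Ln$. The length of the short part is an odd multiple of $a_\ell$, so this part has excess at least $a_\ell/2$ at stage $\ell$. The total excess $E$ in the long part thus satisfies

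$$
E\le\varepsilon\,\mathrm{OPT}\le2\varepsilon Ln. \tag{6}
$$

**Lemma 4.7.** *All but at most $6qE$ periods of the long part belong to lots of stage 1 that have length two and start at an even distance from the beginning of that part.*

**Proof.** Measure time from the beginning of the long part. This does not affect $k$ or $b$. We work from stage $L$ down to stage 1 and discard lots along the way. Each retained lot $[u,v)$ of stage $\ell+1$ will satisfy

$$
v-u\le3qa_\ell\quad\text{and}\quad\lfloor v/a_\ell\rfloor\text{ is even}. \tag{7}
$$

To begin, regard the long part as a retained lot of stage $L+1$. It satisfies (7).

Consider the lots of stage $\ell$ inside a retained lot of stage $\ell+1$. If one of them has $k\ne2$, discard them all. This discards at most $3qa_\ell$ periods, and we charge them to that lot, whose excess is at least $a_\ell/2$.

Otherwise each of these lots has length less than $3a_\ell$, and its right end $v$ has $\lfloor v/a_\ell\rfloor$ even. If $\ell=1$, the lots have the required form. If $\ell\ge2$, discard each lot with $b\ge a_{\ell-1}$. Such a lot has fewer than $3qa_{\ell-1}$ periods, and we charge them to its own excess, which is at least $2a_{\ell-1}$. Each remaining lot has $\lfloor v/a_{\ell-1}\rfloor=q\lfloor v/a_\ell\rfloor$, so it satisfies (7) for the next stage.

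No lot is charged twice, and no charge exceeds $6q$ times the excess of the lot. $\square$

By (6), we have $6qE\le n/8$. The lots of Lemma 4.7 start in odd periods in the first instance and in even periods in the second. At least

$$n-\frac{2n}{q}-\frac{2n}{8}\ge\frac n3$$

periods belong to such a lot in both plans. In each of these periods, exactly one of the two plans produces the end item.

*Case 2: stationary costs.*

Put $G_\ell=2q^{\ell-1}$ and $T=2q^L$. Use the positions of Lemma 3.4 with $U=T$ and $M$ sufficiently large. Stage $\ell$ has setup cost $G_\ell$ and holding cost $M^{-(G_\ell-1)}$.

Each position $b=0,\dots,T$ has a demand of type $b$, except for one special position $b$, where the type is $b+G_L$. There is no other demand. The special position is 1 in the first instance and $T$ in the second. The long part is the interval of positions $[1,T+1)$ or $[0,T)$, respectively.

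Using lots of $G_\ell$ positions in the long part, and one further setup per stage, Lemma 3.4(a) gives

$$\mathrm{OPT}\le LT+\sum_\ell G_\ell+L(T+1)M^{-1/2}.$$

Given a plan of cost at most $(1+\varepsilon)\mathrm{OPT}$, apply Lemma 2.1 and replace each setup by its position. By Lemma 3.4(b), every stage is set up at the special position, and each lot of stage $\ell$ has at most $G_\ell$ positions.

Define the excess of such a lot as $G_\ell$ minus its number of positions, and let $E$ be the total excess in the long part. The setups cost at least $LT+E+\sum_\ell G_\ell$. Since $\sum_\ell G_\ell\le LT/5$, we obtain $E\le2\varepsilon LT$ for large $M$.

Again work downwards, starting with the long part. A retained lot of stage $\ell+1$ has $qG_\ell$ positions. If it contains exactly $q$ lots of stage $\ell$, all of them have $G_\ell$ positions and we retain them. Otherwise it contains at least $q+1$ lots, whose total excess is at least $G_\ell$, and we discard them.

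At most $qE\le T/48$ positions are discarded. The retained lots of stage 1 have two positions each. They start at odd positions in the first instance and at even positions in the second. The end item setups of the two plans therefore differ in at least $T-1-T/24\ge q^L$ positions, and hence in at least that many periods.

The two cases give the following result.

**Theorem 4.8.** *Let $\varepsilon\le1/480$ and $L=\min\{D,\lfloor1/(480\varepsilon)\rfloor\}$. Every product structure of depth $D$ has two instances, differing only in two demands, with the following property. Any plans for them that are within a factor $1+\varepsilon$ of optimal differ in at least*

$$\tfrac13\max\{5,\ 1/(160\varepsilon L)\}^L$$

*setups of the end item. The instances can be chosen with holding costs in $\{0,1\}$, or with all costs stationary.*

One of the two revisions leading from the first instance to the second must account for half of these changes. By alternating between the instances, we see that this bound also holds on average over a sequence of revisions that is known in advance. Combining it with Theorem 4.6, and using $D^7\le14^D$ and $(1+36/(\varepsilon D))^D\le e^{36/\varepsilon}$, we obtain the trade-off.

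**Corollary 4.9.** *Let $\varepsilon\to0$.*

(a) *For every fixed product structure of depth $D$, we have $\nu(\varepsilon)=\Theta(\varepsilon^{-D})$.*

(b) *For serial systems with $D\le1/(480\varepsilon)$, we have $\nu(\varepsilon)=(\Theta(1/(\varepsilon D)))^D$, with absolute constants.*

(c) *If $D\ge1/(480\varepsilon)$ and $N\le2^{1/\varepsilon}$, then $\nu(\varepsilon)=2^{\Theta(1/\varepsilon)}$, with absolute constants.*

### 4.3. Heuristics without memory

The rule of Subsection 4.1 remembers only the sets $A_m$. If we take these from Lemma 3.3, it becomes memoryless, and (4) holds with $w=O(\log^*n)$.

We now show that this dependence on $n$ is necessary. The argument adapts the Ramsey-type lower bounds for distributed algorithms in [7, 13, 14]. Here, however, the heuristic may inspect the entire instance.

Let $f_1=1$ and $h_{1t}=1$ for all $t$, and give all other items zero costs. Consider a memoryless rule with ratio $\rho$. Put $k=\lceil4\rho\rceil$, take $m\ge k$, and use the positions of Lemma 3.4 with $M=m^2+1$.

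With each tuple $b_0<\dots<b_m$ from $\{1,\dots,U\}$, associate the instance that has a demand of type $b_{i-k}+1$ at position $b_i$ for $i=k,\dots,m$, and no other demand. Producing at positions $b_k,b_{2k},\dots$ shows that

$$\mathrm{OPT}\le m/k+mM^{-1/2}\le2m/k.$$

The plan of the rule therefore costs at most $m/2$.

Color the tuple by the word $\sigma\in\{0,1\}^m$ in which $\sigma_i=1$ if and only if this plan produces the end item at some position in $(b_{i-1},b_i]$. The word has at most $m/2$ ones. By Lemma 3.4(b), it has no $k$ consecutive zeros. It thus has at least $m/(2k)$ maximal runs of zeros, each adjacent to a one. Consequently, $\sigma_i\ne\sigma_{i-1}$ for at least $m/(2k)$ indices $i$.

We use the standard bound on colorings of shift graphs. Call a coloring of increasing $s$-tuples *proper* if $(b_1,\dots,b_s)$ and $(b_2,\dots,b_{s+1})$ have different colors whenever $b_1<\dots<b_{s+1}$. A proper coloring with $C$ colors yields a proper coloring of $(s-1)$-tuples with $2^C$ colors: assign to a tuple the set of colors of its extensions to the right. A proper coloring of 1-tuples needs $U$ colors.

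Choose $U$ one larger than the result of applying $C\mapsto2^C$ exactly $m$ times to $2^m$. Our coloring then cannot be proper, so some tuples $(b_0,\dots,b_m)$ and $(b_1,\dots,b_{m+1})$ have the same word $\sigma$.

For $i=2,\dots,m$, production in $(b_{i-1},b_i]$ is recorded by $\sigma_i$ in the first plan and by $\sigma_{i-1}$ in the second. The plans therefore differ in at least $m/(2k)$ setups. The instances differ only in the demands at positions $b_k$ and $b_{m+1}$, so the nervousness is at least $m/(4k)$.

The construction fits in any horizon $n\ge M^U$, and $\log^*(M^U)=O(m)$. This proves our last result.

**Theorem 4.10.** *Fix a product structure and a ratio $\rho>1$. The least nervousness of a deterministic memoryless rule with ratio $\rho$, in the worst case over the setup costs, is $\Theta(\log^*n)$. The lower bound holds for one item with stationary costs when only demands are revised.*

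## 5. Concluding remarks

Table 1 lists the least nervousness compatible with ratio $1+\varepsilon$ in the model of Section 2. The first three rows hold as $\varepsilon\to0$ and the last as $n\to\infty$.

**Table 1.** Summary of stability results

| Rule | System | Nervousness |
|---|---|---|
| With memory | Fixed structure of depth $D$ | $\Theta(\varepsilon^{-D})$ |
| With memory | Serial, $D\le1/(480\varepsilon)$ | $(\Theta(1/(\varepsilon D)))^D$ |
| With memory | $D\ge1/(480\varepsilon)$ and $N\le2^{1/\varepsilon}$ | $2^{\Theta(1/\varepsilon)}$ |
| Memoryless | Fixed structure, fixed $\varepsilon$ | $\Theta(\log^*n)$ |

By the first row, a planner who accepts $\nu$ changes per revision faces a worst-case relative loss of order $\nu^{-1/D}$. We have not tried to optimize the numerical constants or the factor $N^7$, and the true dependence on $N$ remains open.

The upper bound relies on the optimality of nested schedules. It does not cover time-varying setup costs, speculative motives for holding stock, capacities, or components shared by several items. For shared components in particular, we do not know whether the exponent is still the depth of the product structure.
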